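\documentclass[sigconf,nonacm]{acmart}
\usepackage{bm}
\newtheorem{remark}{Remark}

\begin{document}

\title{How Little is Needed to Analyze Untrained LightGCN?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shen et al.\ (CIKM 2021) proved that one layer of LightGCN, applied to random unit embeddings, ranks every observed item of every user above all unobserved ones with probability at least $3/4$. Their theorem requires an embedding dimension above $C N_{\max}^3 \log n / N_{\min}$, where $n$ is the number of nodes and $N_{\max}$, $N_{\min}$ are the extreme degrees. Their proof imports a bound on the mutual coherence of random matrices, which rests on concentration of measure on the sphere. In this paper, we give a short proof from first principles. In a suitable basis, the error in a score is a sum of terms with independent random signs and a fixed sum of squares. The inequality $\cosh x \le e^{x^2/2}$, Markov's inequality and a union bound then finish the argument. The proof needs no lemma. It gives $C = 16$, lowers $N_{\max}^3$ to $N_{\max}^2$, and yields one separating threshold for all users.
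\end{abstract}

\maketitle

\section{Introduction}
LightGCN \cite{he2020} is a widely used model for collaborative filtering (CF). It assigns an embedding to each user and item, averages the embeddings over the interaction graph, and predicts by inner products. Shen et al.\ \cite{shen2021} showed that the averaging is effective even without training. By their main theorem (the first theorem in Section 3 of \cite{shen2021}), random embeddings of large enough dimension rank the training data correctly after a single layer.

Their proof has two stages. A deterministic estimate reduces the claim to the near-orthogonality of all pairs of embeddings. Near-orthogonality is then quoted from \cite{wright2022}, so all of the probabilistic work lies in the quoted result. Sharper analyses of the same kind of sum exist in other fields \cite{rauhut2008,thomas2021,vompa2026}, and they too call on general concentration theorems. This raises the question of \emph{how much probability the theorem really needs}.

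We show that the symmetry of the sphere is enough. One rotation turns the error in a score into a sum with random signs, whose exponential moment can be bounded in one line. The use of random signs is classical \cite{hoeffding1963,efron1969}. Here it replaces both stages of the original argument.

The contributions are as follows.
\begin{enumerate}
    \item We prove the main theorem of \cite{shen2021} without mutual coherence, spherical cap estimates, Gaussian variables, or any quoted concentration inequality.
    \item With no additional step, the proof gives an explicit constant, saves a factor $N_{\max}$ in the dimension, and compares scores across users.
    \item For completeness, we derive the two other theorems of \cite{shen2021} in a few lines each.
\end{enumerate}
Section \ref{sec:pre} fixes the notation and Section \ref{sec:sym} states the results. Section \ref{sec:related} compares the proof with earlier ones, and Section \ref{sec:con} concludes. The proofs are in Section \ref{sec:proofs}, with the whole proof of the main theorem in Section \ref{sec:main}.

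\section{Preliminaries}\label{sec:pre}
\subsection{Notations and Terminology}
Let $\mathcal{U}$ and $\mathcal{I}$ be the sets of users and items, and put $n = |\mathcal{U}| + |\mathcal{I}|$. A fixed matrix $\bm{R} \in \{0,1\}^{|\mathcal{U}| \times |\mathcal{I}|}$ records the interactions. A pair $(u,i)$ is \emph{positive} if $R_{ui} = 1$ and \emph{negative} otherwise. The positive pairs are the edges of a bipartite graph, in which node $k$ has neighborhood $\mathcal{N}_k$ and degree $N_k$. The largest and smallest degrees are $N_{\max}$ and $N_{\min}$. As is implicit in \cite{shen2021}, we assume $N_{\min} \ge 1$. The normalized rating and adjacency matrices are
\begin{align*}
    \tilde{R}_{ui} = \frac{R_{ui}}{\sqrt{N_u N_i}}, \qquad
    \tilde{\bm{A}} = \begin{bmatrix} \bm{0} & \tilde{\bm{R}} \\ \tilde{\bm{R}}^T & \bm{0} \end{bmatrix}.
\end{align*}
Logarithms are natural.

\subsection{LightGCN Brief}
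Each node $k$ has an initial embedding $\bm{e}^{(0)}_k \in \mathbb{R}^d$, stored as a row of $\bm{E}^{(0)} \in \mathbb{R}^{n \times d}$. The model is \emph{untrained} if $\bm{E}^{(0)}$ keeps its random initial value. A layer multiplies the embedding matrix by $\tilde{\bm{A}}$, so the one-layer score studied in \cite{shen2021} is
\begin{align}\label{eq:score}
    y_{ui} = \bm{e}^{(1)T}_u \bm{e}^{(0)}_i = \sum_{l \in \mathcal{I}} \tilde{R}_{ul}\, \bm{e}^{(0)T}_l \bm{e}^{(0)}_i .
\end{align}
With $K$ layers and layer weights $\alpha_0, \dots, \alpha_K$, the final embedding matrix is $\bm{E} = p(\tilde{\bm{A}}) \bm{E}^{(0)}$, where $p(x) = \sum_{k=0}^K \alpha_k x^k$. The matrix $\bm{S}$ of final scores is the user-item block of $\bm{E}\bm{E}^T$.

\section{On the Importance of Symmetry}\label{sec:sym}
In this section, we state the main theorem and explain why symmetry suffices to prove it.

The term $l = i$ in \eqref{eq:score} equals $\tilde{R}_{ui}$ when the embeddings are unit vectors. This is at least $1/N_{\max}$ for a positive pair and zero for a negative pair. The next theorem says that the other terms are unlikely to push any score across the midpoint.

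\begin{theorem}\label{thm:main}
Let the rows of $\bm{E}^{(0)}$ be independent and uniform on the unit sphere of $\mathbb{R}^d$, and let $\tau = 1/(2N_{\max})$. With probability at least
\begin{align}\label{eq:prob}
    1 - |\mathcal{U}|\,|\mathcal{I}| \exp\left(-\frac{d N_{\min}}{8 N_{\max}^2}\right),
\end{align}
every positive pair has $y_{ui} > \tau$ and every negative pair has $y_{ui} < \tau$. In particular, if
\begin{align}\label{eq:dim}
    d \ge \frac{16 N_{\max}^2 \log n}{N_{\min}},
\end{align}
then
\begin{align}\label{eq:rank}
    \mathbb{P}\big(y_{ui} > y_{uj} \text{ for all } u \in \mathcal{U},\ i \in \mathcal{N}_u,\ j \in \mathcal{I} \setminus \mathcal{N}_u\big) \ge \frac34 .
\end{align}
\end{theorem}

\begin{remark} (Relation to the original statement)
The theorem in \cite{shen2021} asserts \eqref{eq:rank} for $d > C N_{\max}^3 \log n / N_{\min}$, with an unspecified absolute constant $C$. Since $N_{\max} \ge 1$, Theorem \ref{thm:main} contains it with $C = 16$. Like the original, it concerns the observed interactions and makes no claim about held-out data.
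\end{remark}

\begin{remark} (Interpretation of the proof)
To study inner products with $\bm{e}^{(0)}_i$, one usually rotates this vector to $(1,0,\dots,0)$. Each other embedding then contributes one coordinate, and a separate argument must show that this coordinate is small. We rotate it to $(1,\dots,1)/\sqrt{d}$ instead. Each other embedding now contributes all its coordinates with equal weight. Their signs are independent and their squares add up to exactly one, so their individual sizes never have to be estimated.
\end{remark}

The two other theorems of \cite{shen2021} are independent of Theorem \ref{thm:main}. The first gives the scores in infinite dimension. We make its coefficients explicit and include the normalization that the limit requires, which does not affect rankings.

\begin{theorem}\label{thm:inf}
Let $\bm{E}^{(0)}$ consist of the first $d$ columns of an infinite array of i.i.d.\ entries with mean zero and variance $\sigma^2 \in (0,\infty)$. Then, almost surely,
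\begin{align*}
    \lim_{d \to \infty} \frac{\bm{S}}{d\sigma^2} = \sum_{k=0}^{K-1} \beta_k \tilde{\bm{R}} (\tilde{\bm{R}}^T \tilde{\bm{R}})^k,
    \qquad \beta_k = \sum_{\substack{a+b = 2k+1 \\ 0 \le a,b \le K}} \alpha_a \alpha_b .
\end{align*}
\end{theorem}

The second locates the spectrum on which this filter acts.

\begin{theorem}\label{thm:eig}
All eigenvalues of $\tilde{\bm{R}}^T \tilde{\bm{R}}$ lie in $[0,1]$.
\end{theorem}

\section{Related Works}\label{sec:related}
\subsection{Proofs by Mutual Coherence}
Shen et al.\ \cite{shen2021} bound each cross term in \eqref{eq:score} using the mutual coherence, that is, the largest absolute inner product of two distinct embeddings. They show that coherence of order $\sqrt{N_{\min}/N_{\max}^3}$ suffices. They then quote Theorem 3.5 of \cite{wright2022}, a consequence of spherical concentration, by which the coherence is $O(\sqrt{\log n / d})$ with probability at least $3/4$. Coherence arguments of this kind also appear in hyperdimensional computing \cite{thomas2021} and in the study of overcomplete codes \cite{borobia2026}.

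Written out in full, this route needs a concentration theorem for the sphere, a union bound, and a deterministic comparison of two scores. Our proof needs one average over signs and a union bound. It also keeps the cancellation between cross terms, which accounts for the saved factor $N_{\max}$.

\subsection{Thresholding on a Fixed Support}
For a single user, Theorem \ref{thm:main} is a statement about sparse recovery by thresholding. Placing a threshold at half the margin and bounding the total error in each score is standard there. Rauhut, Schnass and Vandergheynst \cite{rauhut2008} do so for Gaussian and Bernoulli matrices, using moment bounds for chaoses and Bernstein's inequality. Thomas, Dasgupta and Rosing \cite{thomas2021} do so for vectors with independent sub-Gaussian coordinates.

The closest result is due to Vompa \cite{vompa2026}, who treats uniform unit vectors by quoting sub-Gaussian theory, including the sub-Gaussian Hoeffding inequality. Applying Lemma 1 of that paper to each user also gives a dimension of the order \eqref{eq:dim}. The improved rate should therefore be credited to this line of work. What we add is a derivation that needs none of those tools.

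\subsection{Random Signs}
Bounding a sum through its exponential moment, as we do, is the method of Chernoff and Hoeffding \cite{hoeffding1963}. In his study of Student's $t$-test, Efron \cite{efron1969} used the fact that the coordinate sum of a sign-symmetric unit vector is a mixture of sums of random signs with unit coefficient norm. Our proof applies this observation to all neighbors of a user at once, after a rotation has turned the inner products into coordinate sums.

\section{Conclusions}\label{sec:con}
The ranking guarantee for untrained LightGCN follows from the invariance of the initial embeddings under rotations and reflections. Using this invariance directly removes the coherence lemma and the concentration theorem behind it. It also gives the explicit sufficient dimension $16 N_{\max}^2 \log n / N_{\min}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}
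\begin{proof}
Fix a pair $(u,i)$ and condition on $\bm{e}^{(0)}_i$. Choose an orthonormal basis in which $\bm{e}^{(0)}_i = (1,\dots,1)/\sqrt{d}$. By independence and rotation invariance, the coordinate vectors $(e_{l1},\dots,e_{ld})$ of the other items $l \ne i$ in this basis are still independent and uniform on the sphere. By \eqref{eq:score},
\begin{align*}
    Z := y_{ui} - \tilde{R}_{ui} = \sum_{l \ne i} \sum_{c=1}^d x_{lc},
    \qquad x_{lc} := \frac{\tilde{R}_{ul}\, e_{lc}}{\sqrt{d}} .
\end{align*}
As the embeddings are unit vectors,
\begin{align*}
    \sum_{l,c} x_{lc}^2 = \frac{1}{d} \sum_{l \in \mathcal{N}_u \setminus \{i\}} \frac{1}{N_u N_l} \le \frac{1}{d N_{\min}} .
\end{align*}
Negating one $x_{lc}$ amounts to reflecting one embedding, which preserves the joint distribution. We may thus average over all choices of signs. For every real $t$, this gives
\begin{align*}
    \mathbb{E}\, e^{tZ} = \mathbb{E} \prod_{l,c} \frac{e^{t x_{lc}} + e^{-t x_{lc}}}{2}
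    \overset{(a)}{\le} \exp\left(\frac{t^2}{2 d N_{\min}}\right),
\end{align*}
where (a) uses $\cosh x = \sum_m \frac{x^{2m}}{(2m)!} \le \sum_m \frac{x^{2m}}{2^m m!} = e^{x^2/2}$. By Markov's inequality with $t = \pm \tau d N_{\min}$, each of the events $Z \ge \tau$ and $Z \le -\tau$ has probability at most
\begin{align*}
    q := \exp\left(-\frac{\tau^2 d N_{\min}}{2}\right) = \exp\left(-\frac{d N_{\min}}{8 N_{\max}^2}\right).
\end{align*}
This bound does not depend on $\bm{e}^{(0)}_i$, so it holds unconditionally.

A positive pair has $\tilde{R}_{ui} \ge 2\tau$, so $y_{ui} \le \tau$ forces $Z \le -\tau$. A negative pair has $\tilde{R}_{ui} = 0$, so $y_{ui} \ge \tau$ forces $Z \ge \tau$. A union bound over the $|\mathcal{U}|\,|\mathcal{I}|$ pairs gives \eqref{eq:prob}. Finally, \eqref{eq:dim} implies $q \le n^{-2}$, and $|\mathcal{U}|\,|\mathcal{I}| \le n^2/4$, which gives \eqref{eq:rank}.
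\end{proof}

\subsection{Proof of Theorem \ref{thm:inf}}
\begin{proof}
We use the law of large numbers as in \cite{shen2021}, but keep users and items in one matrix. Applied to each entry, the strong law gives $\bm{E}^{(0)} \bm{E}^{(0)T} / (d\sigma^2) \to \bm{I}$ almost surely. Since $\tilde{\bm{A}}$ is symmetric,
\begin{align*}
    \frac{\bm{E}\bm{E}^T}{d\sigma^2} = p(\tilde{\bm{A}})\, \frac{\bm{E}^{(0)} \bm{E}^{(0)T}}{d\sigma^2}\, p(\tilde{\bm{A}}) \longrightarrow p(\tilde{\bm{A}})^2 .
\end{align*}
The user-item block of $\tilde{\bm{A}}^{2k}$ is zero, and that of $\tilde{\bm{A}}^{2k+1}$ is $\tilde{\bm{R}} (\tilde{\bm{R}}^T \tilde{\bm{R}})^k$. The polynomial $p(x)^2$ has degree at most $2K$, and its coefficient of $x^{2k+1}$ is $\beta_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eig}}
\begin{proof}
This is the standard Schur test. For $\bm{x} \in \mathbb{R}^{|\mathcal{I}|}$, the Cauchy--Schwarz inequality gives
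\begin{align*}
    0 \le \bm{x}^T \tilde{\bm{R}}^T \tilde{\bm{R}} \bm{x}
    &= \sum_{u} \frac{1}{N_u} \Big( \sum_{i \in \mathcal{N}_u} \frac{x_i}{\sqrt{N_i}} \Big)^2 \\
    &\le \sum_{u} \sum_{i \in \mathcal{N}_u} \frac{x_i^2}{N_i} = \|\bm{x}\|_2^2 .
\end{align*}
Taking $\bm{x}$ to be an eigenvector proves the claim.
\end{proof}

\begin{thebibliography}{9}

\bibitem{borobia2026}
H.~Borobia, E.~Segu\'i-Mas, and G.~Tormo-Carb\'o. 2026.
Near-floor geometry is generic: Leverage dispersion in trained overcomplete codes. arXiv:2605.01192.

\bibitem{efron1969}
B.~Efron. 1969.
Student's $t$-test under symmetry conditions.
\emph{J. Amer. Statist. Assoc.} 64, 1278--1302.

\bibitem{he2020}
X.~He, K.~Deng, X.~Wang, Y.~Li, Y.~Zhang, and M.~Wang. 2020.
LightGCN: Simplifying and powering graph convolution network for recommendation.
In \emph{SIGIR}. arXiv:2002.02126.

\bibitem{hoeffding1963}
W.~Hoeffding. 1963.
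Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem{rauhut2008}
H.~Rauhut, K.~Schnass, and P.~Vandergheynst. 2008.
Compressed sensing and redundant dictionaries.
\emph{IEEE Trans. Inform. Theory} 54, 2210--2219. arXiv:math/0701131.

\bibitem{shen2021}
Y.~Shen, Y.~Wu, Y.~Zhang, C.~Shan, J.~Zhang, K.~B. Letaief, and D.~Li. 2021.
How powerful is graph convolution for recommendation?
In \emph{CIKM}. arXiv:2108.07567.

\bibitem{thomas2021}
A.~Thomas, S.~Dasgupta, and T.~Rosing. 2021.
A theoretical perspective on hyperdimensional computing.
\emph{J. Artificial Intelligence Res.} 72, 215--249. arXiv:2010.07426.

\bibitem{vompa2026}
E.~Vompa. 2026.
High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556.

\bibitem{wright2022}
J.~Wright and Y.~Ma. 2022.
\emph{High-Dimensional Data Analysis with Low-Dimensional Models}.
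Cambridge University Press. Theorem numbering as cited in \cite{shen2021}.

\end{thebibliography}

\end{document}
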